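# Stable Recovery on Random Supports with Constant Weight Binary Matrices: The Sharp Cost of Column Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary matrices with constant row and column weights are the starting point for many incoherent unit norm tight frames (UNTFs). Sasmal and Murthy stated that such an $m\times M$ matrix inherits the nearly linear average-case sparsity guarantee of the frame built from it, if its coherence is $O(m^{-1/2})$, $O(m^{-1/3})$ or $O(m^{-1/4})$.**

We determine the sparsity that these matrices guarantee for stable recovery. Suppose that $M\ge m$, each column has $k$ ones, two columns share at most $r$ ones, and $k\ge Cr\log M$. We prove that basis pursuit stably recovers every signal on almost every support of size $t$, provided $t\log(eM/t)\le cm/r$. For each $r$, we construct matrices on which no decoder is stable beyond this order. We also give counterexamples to the stated guarantee at coherence $O(m^{-1/3})$ and $O(m^{-1/4})$. At bounded redundancy, girth six and column weight $C\log M$ suffice for linear sparsity, and a column weight of smaller order does not suffice in general.

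The positive result rests on a theorem for all real matrices with unit columns and coherence at most $c/\log M$. Its only other hypothesis concerns the mean square coherence. No bound on the spectral norm is needed.

***Index Terms*—** Binary matrix, biregular graph, mean square coherence, null space property, random support.

## I. Introduction

The overlap of two columns of a binary matrix is the number of rows in which both have a one. Following [1], we call a binary matrix of size $m\times M$ a *$(k,d,r)$-binary matrix* if every column has $k$ ones, every row has $d=Mk/m$ ones, and all overlaps are at most $r$. Such matrices arise from biregular graphs, finite fields and designs.

In [1], the embedding operation of [2] turns these matrices into incoherent UNTFs. The frames are analyzed through the statistical restricted isometry property (StRIP), which asks that most $t$-column submatrices be near isometries. Then [1, Theorem 12] transfers the guarantees back to the binary matrix. It asserts that basis pursuit (BP) recovers all but a fraction $\epsilon<1/t$ of random $t$-sparse signals once $m$ is of order $t\log^{a}(M/\epsilon)$. Here $a=3/2$, $9/4$ or $3$ for coherence $O(m^{-1/2})$, $O(m^{-1/3})$ or $O(m^{-1/4})$, respectively.

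The proof of this transfer has a gap. The binary matrix supplies only $M$ of the $kM$ frame vectors, and a random support falls among them with probability at most $k^{-t}$. All these supports could be exceptional. Our objective is to find out what the weights and overlaps do guarantee.

Earlier results leave this open. Recovery on all supports is known for $t<k/r$ [3], [4], while the experiments in [1], [4] show success at linear sparsity. The random-support theorems of [5]–[7] require $t\|\Phi\|_2^2=O(M)$ for the column-normalized matrix $\Phi$. In our setting this means $t=O(m/k)$. Linear sparsity is obtained in [8] for binary matrices of girth $\Omega(\log M)$, and in [9] for randomly subsampled unitary matrices with flat entries. In [10], the exact Gaussian phase transition is proved at fixed redundancy for matrices whose centered row-space projection has columns of $\ell_4$ norm $O(M^{-1/4})$. Weights and overlaps do not imply that condition.

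Our contributions are the following. Logarithms are natural, and $c,C$ denote positive absolute constants.

1) For real matrices with unit columns and coherence at most $c/\log M$, we prove a random-support guarantee that depends only on the mean square coherence. It needs no tightness, spectral norm bound or random signs (Theorem 1).
2) We deduce that every $(k,d,r)$-binary matrix with $M\ge m$ and $k\ge Cr\log M$ gives stable recovery on almost all supports when $t\log(eM/t)\le cm/r$ (Theorem 3 and Table I).
3) We show that this order is optimal for stable recovery, for every $r$. We also show that the logarithmic column weight is needed at linear sparsity (Theorems 4 and 5).
4) We disprove the second and third cases of [1, Theorem 12] (Theorem 6). In the first case, we prove recovery at a larger sparsity than was stated (Corollary 1).

TABLE I. ORDER OF THE SPARSITY FOR BINARY MATRICES USED IN [1], WITHOUT EMBEDDING

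| Matrix | Size | All supports [3], [4] | Limit of StRIP | Theorem 3 |
|---|---|---|---|---|
| Regular LDPC, girth $\ge6$, fixed $M/m\ge1$, $k\ge C\log M$ | $m\times M$ | $k$ | $m/k$ | $m$ |
| Euler square of index $(n,k)$, $k\ge C\log n$ | $nk\times n^2$ | $k$ | $n$ | $nk/\log(en/k)$ |
| Polynomials of degree $\le r$, fixed $r\ge2$ | $q^2\times q^{r+1}$ | $q$ | $q$ | $q^2/\log q$ |
| $(2,q,q^3)$-Steiner system | $q^3\times q^2(q^2+q+1)$ | $q$ | $q^2$ | $q^3/\log q$ |

Section II presents the general theorem, and Section III applies it to binary matrices. Section IV contains the lower bounds and counterexamples. Section V discusses related ideas and limitations. The longer proofs are in the Appendix.

## II. Recovery from Coherence and Mean Square Coherence

In this section, $\Phi\in\mathbb R^{m\times M}$ has unit columns $\phi_1,\dots,\phi_M$, with $M\ge2$, and $1\le t\le M$. The coherence of $\Phi$ is $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Its mean square coherence is
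$$\bar\mu_\Phi^2=\frac1{M-1}\max_j\sum_{i\ne j}\langle\phi_i,\phi_j\rangle^2 .$$

*Definition 1:* The *effective dimension* of $\Phi$ is
$$m_\Phi=\frac{M}{\max_j\sum_{i=1}^M\langle\phi_i,\phi_j\rangle^2}=\frac{M}{1+(M-1)\bar\mu_\Phi^2}.$$

A UNTF satisfies $\Phi\Phi^T=(M/m)\mathrm{Id}$, so its effective dimension is $m$.

*Definition 2:* A set $I$ of $t$ columns is *recoverable* for $\Phi$ if
$$\|h_I\|_1\le\tfrac18\|h\|_1+15\sqrt t\,\|\Phi h\|_2\qquad\text{for all }h\in\mathbb R^M. \tag{1}$$

This is the robust null space property on $I$. Suppose that $\|y-\Phi x\|_2\le\sigma$, and let $\hat x$ minimize $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\sigma$. Then $h=\hat x-x$ satisfies $\|\Phi h\|_2\le2\sigma$ and $\|h\|_1\le2\|h_I\|_1+2\|x_{I^c}\|_1$. Hence (1) gives
$$\|\hat x-x\|_1\le\tfrac83\|x_{I^c}\|_1+80\sqrt t\,\sigma . \tag{2}$$
BP is the case $\sigma=0$, and we say that it recovers $x$ if $x$ is the unique minimizer. By (2), it recovers every vector supported on $I$.

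*Theorem 1:* There is an absolute constant $c>0$ with the following property. Let $\Phi$ have coherence at most $\mu$, where $\mu>0$, and suppose that
$$\mu\log M\le c,\qquad t\log(eM/t)\le c\,m_\Phi .$$
Then all but a fraction $2e^{-1/(100\mu)}\le2M^{-10}$ of the $t$-element sets are recoverable.

*Proof:* See Sec. VII-C2. ∎

The main step is to show that a small change in each coordinate of a Gaussian vector can make many linear forms small at once. For $B\in\mathbb R^{M\times M}$, define the seminorm
$$\|x\|_B=\min_{u\in\mathbb R^M}\big(\|u\|_\infty+\|B(x-u)\|_\infty\big).$$
It is at most $\|x\|_\infty$ and at most $\|Bx\|_\infty$. Throughout, $L=\log(2M)$ and $g$ is a standard Gaussian vector in $\mathbb R^M$.

*Theorem 2:* Let $R\ge1$, $0<\alpha\le1/10$ and $0<\mu\le1/L$, and suppose that $\beta=\alpha\log(R/\alpha^2)\le10^{-8}$. Let $B$ have entries of modulus at most $\mu$, squared row norms at most $\alpha$, and squared column norms at most $R$. Then
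$$\mathbb E\|g\|_B\le25\beta^{1/3}+12\sqrt{\mu L}.$$

*Proof:* See Sec. VII-C1. ∎

The choice $u=0$ gives only the bound $\sqrt{2\alpha L}$, which is useless for constant $\alpha$. The spectral norm of $B$ does not appear in Theorem 2.

## III. From Weights and Overlaps to Recovery

Let $\Psi$ be a $(k,d,r)$-binary matrix with $r\ge1$, and put $\Phi=\Psi/\sqrt k$. We call a set recoverable for $\Psi$ if it is recoverable for $\Phi$.

For every $t$-element set $I$, the entries of $\Psi\mathbf 1_I$ sum to $kt$. By the Cauchy–Schwarz inequality, $\|\Phi_I\|_2^2\ge kt/m$. So when $t\ge2m/k$, no $t$-column submatrix is a near isometry, and StRIP fails. Recovery nevertheless continues far beyond this point.

*Theorem 3:* Let $c$ be as in Theorem 1, and let $\Psi$ be a $(k,d,r)$-binary matrix of size $m\times M$ with $M\ge m\ge2$. Suppose that
$$k\ge\frac{r\log M}{c},\qquad t\log\frac{eM}{t}\le\frac{c\,m}{2r}.$$
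Then all but a fraction $2e^{-k/(100r)}$ of the $t$-element sets are recoverable.

*Proof:* The overlaps of one column with all the others sum to $k(d-1)$, and each is at most $r$. Therefore,
$$\sum_i\langle\phi_i,\phi_j\rangle^2\le1+\frac{rk(d-1)}{k^2}\le\frac{2rM}{m}.$$
Thus $m_\Phi\ge m/(2r)$, and Theorem 1 applies with $\mu=r/k$. ∎

A biregular graph of girth at least six has $r=1$. If its redundancy $M/m\ge1$ is bounded and $k\ge c^{-1}\log M$, Theorem 3 gives sparsity proportional to $m$. The graph need not be an expander, or even connected.

*Corollary 1:* Let $\Psi$ be binary with constant row and column weights, $M\ge m\ge2$, and coherence $\mu$, where $0<\mu\le c/\log M$. If $t\log(eM/t)\le c/(4\mu^2)$, then all but a fraction $2e^{-1/(100\mu)}$ of the $t$-element sets are recoverable. When $\mu=O(m^{-1/2})$, the hypothesis $\mu\le c/\log M$ is automatic for large $m$.

*Proof:* Let $r=\mu k$ be the largest overlap. From $k(d-1)\le r(M-1)$ and $k\le M$, we get $k^2\le2rm$. Equivalently, $r\le2\mu^2m$, so Theorem 3 applies. If $\mu=O(m^{-1/2})$, then $r=O(1)$, and $r<k$ for large $m$. Any $r+1$ ones determine a column, so $M\le m^{r+1}$ and $\mu\log M\to0$. ∎

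## IV. Lower Bounds from Finite Fields

### A. A Limit for Every Decoder

We first adapt the packing argument of [11] to decoders that succeed on only half of the supports.

*Theorem 4:* Let $\Phi\in\mathbb R^{m\times M}$ and $K\ge1$. Suppose that a map $\mathcal D$ satisfies
$$\|\mathcal D(\Phi x)-x\|_1\le K\|x_{I^c}\|_1\qquad\text{for all }x\in\mathbb R^M,$$
for at least half of the $t$-element sets $I$. Then
$$t\log(eM/t)\le\big(4+2\log(2K+3)\big)\operatorname{rank}\Phi .$$

*Proof:* See Sec. VII-C3. ∎

For bounded $r$, Theorem 3 therefore gives the optimal order of stable recovery for every matrix that it covers, including those in Table I. The next construction shows that the factor $r$ and the condition on $k$ are also needed.

### B. Construction from Lines

*Theorem 5:* Let $r,n\ge1$ be integers, and let $s\ge2$ and $q\ge rs$ be powers of two. Put $k=rs$, $m=nkq$ and $M=nq^2$. There is an explicit $(k,q,r)$-binary matrix of size $m\times M$ with the following properties.

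1) Its rank is at most $m/r$, and BP recovers no vector with more than $m/r$ nonzero entries.
2) If at least half of the $t$-element sets are recoverable, then $t\log(eM/t)\le9m/r$.
3) A signal with a uniformly random support of size $t$ and independent uniform signs is recovered by BP with probability at most
$$\exp\Big(-\frac M{2s}\Big(\frac t{4M}\Big)^{s}\Big)+e^{-t/6}.$$

*Proof:* See Sec. VII-C4. ∎

The bound in part 3 tends to zero if $t\to\infty$ and
$$\frac kr\le\frac{\log M}{2\log(4M/t)}. \tag{3}$$
For example, take $r=1$ and $q=2s$, so that $M=2m$. If $k=o(\log M)$, then for every fixed $\delta>0$, BP fails at sparsity $\lfloor\delta m\rfloor$ with probability tending to one.

### C. Construction from Polynomials

We recall the embedding [1], [2] of a $k\times k$ Hadamard matrix in $\Psi$. Each column of $\Psi$ is replaced by an $m\times k$ block. This block carries the Hadamard matrix, divided by $\sqrt k$, in the rows where the column has a one, and is zero elsewhere.

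*Theorem 6:* Let $\nu\in\{3,4\}$, let $q\ge8$ be a power of two, and put $m=q^\nu$. There is a binary matrix $\Psi$ of size $m\times q^5$, with constant row and column weights and coherence at most $4m^{-1/\nu}$, such that:

1) BP with $\Psi$ recovers no vector with more than $m^{2/\nu}$ nonzero entries.
2) For large $q$, embedding a Hadamard matrix in $\Psi$ gives a UNTF for which a fraction $1-o(1)$ of the $t$-element sets are recoverable, for each $t\le c'm/\log m$. Here $c'>0$ is absolute.

*Proof:* See Sec. VII-C5. ∎

Take $t=m^{2/\nu}+1$ and $\epsilon=1/(2t)$. Then $m/(t\log^3(M/\epsilon))\to\infty$, yet BP with $\Psi$ fails on every signal with $t$ nonzero entries. Hence [1, Theorem 12] is false at coherence $O(m^{-1/3})$ and $O(m^{-1/4})$. In these examples, the embedding increases the recoverable sparsity by a power of $m$.

## V. Discussion

- For real UNTFs with coherence at most $c/\log M$, Theorem 1 needs $m\ge Ct\log(eM/t)$. The corresponding orders are $t\log M$ in [6] and $t\log^{a}(M/\epsilon)$ in [1]. The feature that matters for binary matrices is the removal of the spectral hypothesis.
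- Where the criterion of [10] applies, it gives the exact threshold, which Theorem 1 does not. That criterion fails for direct sums of many small blocks, whereas Theorem 3 covers such sums. Compared with [8], we lower the girth from logarithmic to six and raise the column weight from constant to logarithmic. By (3), this trade is unavoidable.
- The passage from sup-norm approximation of a Gaussian vector to the null space property, through comparison and concentration, also appears in [9]. There the approximation is built in rounds, using fresh random rows and operator norm bounds. Neither is available here.
- Our approximation adds artificial noise to $g$ and then takes a conditional expectation. The underlying principle, that priors with exponential tails give bounded shrinkage, is known in statistics [13]. The mixture of two Laplace densities is the prior of [14]. Densities that change little under prescribed shifts are also used in discrepancy theory [15]. Here we combine such noise with a quadratic tilt and a saturation, and these two devices replace the spectral norm bound.
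- The results have three limitations. We treat real matrices only, and the constant $c$ is very small. The logarithm in the sparsity is proved necessary for stable recovery, while for exact recovery our examples give the limit $m/r$. Finally, (3) matches the condition on $k$ only up to a factor of order $\log(4M/t)$, which is constant when $t$ is proportional to $M$.

## VI. Conclusions

For constant weight binary matrices with $M\ge m$ and $k\ge Cr\log M$, the sparsity guaranteed for stable recovery on random supports is determined, up to absolute constants, by $t\log(eM/t)\asymp m/r$. Matrices with bounded overlap therefore reach the optimal order without any embedding. With large overlap, the guarantees of the embedded frame need not pass to the binary matrix. The exact order of the column weight needed at unbounded redundancy remains to be determined.

## VII. Appendix

### A. Known Results

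Below, $\delta_i$ are Bernoulli$(p)$ variables and $\varepsilon_i$ are uniform signs, all independent.

**(T1)** *Harris's inequality* [16, Ch. 2]. Let $\tau$ have independent real coordinates. If $f\ge0$ is coordinatewise nondecreasing, and $W\ge0$ is bounded and coordinatewise nonincreasing, then $\mathbb E[f(\tau)W(\tau)]\le\mathbb Ef(\tau)\,\mathbb EW(\tau)$.

**(T2)** *Symmetrization and contraction* [16, Ch. 11]. If $T\subset\mathbb R^M$ is bounded and $f$ is 1-Lipschitz with $f(0)=0$, then
$$\mathbb E\sup_{h\in T}\sum_i(\delta_i-p)f(h_i)\le2\,\mathbb E\sup_{h\in T}\sum_i\delta_i\varepsilon_ih_i .$$

**(T3)** *Concentration of self-bounding functions* [16, Ch. 6]. If $\mathcal A\subset[0,1]^M$ and $Y=\sup_{a\in\mathcal A}\sum_i\delta_ia_i$, then for $x>0$,
$$P(Y\ge\mathbb EY+x)\le\exp\Big(-\frac{x^2}{2\mathbb EY+2x/3}\Big).$$

**(T4)** A binomial variable with integer mean $t$ is at least $t$ with probability at least $1/2$ [17].

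**(T5)** The following are standard consequences of Jensen's inequality.

- If $\zeta>0$ and $\mathbb Ee^{\zeta Y_j}\le e^{\zeta a}$ for $j\le M$, then $\mathbb E\max_jY_j\le a+L/\zeta$.
- A centered Gaussian vector $v\in\mathbb R^M$ with coordinate variances at most $V$ has $\mathbb E\|v\|_\infty\le\sqrt{2LV}$.
- For any seminorm, $\mathbb E\|\varepsilon\|\le\sqrt{\pi/2}\,\mathbb E\|g\|$. Also, $\mathbb E\|v\|\le\mathbb E\|g\|$ if $v$ is centered Gaussian with covariance $\preceq\mathrm{Id}$.

### B. Three Lemmas

In this subsection, $B$ satisfies the entry, row and column bounds of Theorem 2. Its $j$th row is $b_j$.

*Lemma 1:* Let $v$ be centered Gaussian, with covariance $\preceq\Gamma\,\mathrm{Id}$ and coordinate variances at most $V$. Then
$$\mathbb E\max_j\sum_iB_{ji}^2v_i^2\le2\alpha V+4\Gamma\mu^2L .$$

*Proof:* Let $\pi_l$ be the eigenvalues of the covariance of $(B_{ji}v_i)_i$. They are at most $\Gamma\mu^2$ and sum to at most $\alpha V$. For $\zeta=1/(4\Gamma\mu^2)$,
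$$\mathbb E\exp\Big(\zeta\sum_iB_{ji}^2v_i^2\Big)=\prod_l(1-2\zeta\pi_l)^{-1/2}\le e^{2\zeta\alpha V},$$
since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Now apply (T5). ∎

We next define the noise. Fix $\eta>0$, $0<w<1$ and $0\le\lambda\le1$. Put $\ell=\log(1/w)$ and
$$\rho(x)=(1-w)\frac{\eta}{2w}e^{-\eta|x|/w}+w\frac\eta2e^{-\eta|x|}.$$
This density lies between $w$ and $1/w$ times $\frac\eta2e^{-\eta|x|}$. Hence
$$\log\frac{\rho(x+\theta)}{\rho(x)}\ge-2\ell-\eta|\theta|\qquad\text{for all }x,\theta. \tag{4}$$
Let $\xi\in\mathbb R^M$ be independent of $g$, with density proportional to
$$\exp\big(-\tfrac\lambda2\|B^T\xi\|_2^2\big)\prod_j\rho(\xi_j),$$
and set $v=B^T\xi$.

*Lemma 2:* The law of $v$ is a mixture of centered Gaussian laws whose covariances $C_\tau$ satisfy $\lambda C_\tau\preceq\mathrm{Id}$ and
$$\mathbb E\max_i(C_\tau)_{ii}\le V:=\frac{8wR+4\mu^2L}{\eta^2}.$$

*Proof:* First let $\lambda=0$. A Laplace law of scale $b$ is a mixture of centered Gaussians whose variance is exponential with mean $2b^2$. So we can generate $\xi_j$ as $N(0,\tau_j)$, with independent variances
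$$\tau_j=2\omega_j^2E_j/\eta^2 .$$
Here $E_j$ is standard exponential. Independently, $\omega_j$ equals $1$ with probability $w$ and equals $w$ otherwise, so $\mathbb E\omega_j^2\le2w$. Given $\tau$, the vector $v$ is Gaussian with covariance $\Sigma_\tau=B^T\operatorname{diag}(\tau)B$.

Put $\zeta=\eta^2/(4\mu^2)$. Since $(1-x)^{-1}\le1+2x$ on $[0,1/2]$,
$$\mathbb Ee^{\zeta(\Sigma_\tau)_{ii}}=\prod_j\mathbb E\Big(1-\frac{B_{ji}^2\omega_j^2}{2\mu^2}\Big)^{-1}\le\exp\frac{2wR}{\mu^2}. \tag{5}$$

For general $\lambda$, reweight the joint law of $(\tau,\xi)$ by $e^{-\lambda\|v\|_2^2/2}$. Given $\tau$, the vector $v$ is now centered Gaussian with covariance
$$C_\tau=\Sigma_\tau(\mathrm{Id}+\lambda\Sigma_\tau)^{-1}.$$
Thus $C_\tau\preceq\Sigma_\tau$ and $\lambda C_\tau\preceq\mathrm{Id}$. The law of $\tau$ is reweighted by $\det(\mathrm{Id}+\lambda\Sigma_\tau)^{-1/2}$, which is nonincreasing in each $\tau_j$. By (T1), the upper bound in (5) still holds after reweighting. The claim follows from (T5). ∎

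*Lemma 3:* Let $\theta>0$. Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $0\le\psi'\le1$ and $|\psi''|\le Q$, and apply it to vectors coordinatewise. Put $D=\operatorname{diag}(\psi'(v_i))$. Then
$$(1-\sqrt\lambda)\,\mathbb E\|g\|_B\le2\,\mathbb E\|\psi(v)\|_\infty+\eta+\frac{2\ell}\theta+\theta\alpha+\theta Q(\alpha+\mu^2L)+\mathbb E\|g\|_{B(\mathrm{Id}-D)} .$$

*Proof:* Let $y=g+\psi(v)$. The pair $(\xi,y)$ has the positive density
$$f(\xi,y)\propto\exp\big(-\tfrac\lambda2\|v\|_2^2-\tfrac12\|y-\psi(v)\|_2^2\big)\prod_j\rho(\xi_j).$$
Fix $j$. Replacing $\xi$ by $\xi\pm\theta e_j$ replaces $v$ by $v\pm\theta b_j$. Put $\Delta=\psi(v\pm\theta b_j)-\psi(v)$. Then
$$\|\Delta\|_2^2\le\theta^2\alpha,\qquad|\Delta_i\mp\theta D_{ii}B_{ji}|\le\tfrac12Q\theta^2B_{ji}^2 .$$
With $y$ fixed, the exponent in $f$ changes by
$$\mp\lambda\theta\langle b_j,v\rangle-\tfrac12\lambda\theta^2\|b_j\|_2^2+\langle g,\Delta\rangle-\tfrac12\|\Delta\|_2^2 .$$
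Together with (4), this gives
$$\log\frac{f(\xi\pm\theta e_j,y)}{f(\xi,y)}\ge\pm\theta\langle b_j,Dg-\lambda v\rangle-2\ell-\eta\theta-\theta^2\alpha-\tfrac12Q\theta^2G,$$
where $G=\max_l\sum_iB_{li}^2|g_i|$.

By translation invariance of Lebesgue measure, the ratio inside the logarithm has conditional expectation $1$ given $y$. By Jensen's inequality, the left side has nonpositive conditional expectation. This holds for both signs and every $j$. Therefore $z=\mathbb E[Dg-\lambda v\mid y]$ satisfies
$$\|Bz\|_\infty\le\eta+\frac{2\ell}\theta+\theta\alpha+\tfrac12Q\theta\,\mathbb E[G\mid y].$$
Lemma 1 and $|g_i|\le(1+g_i^2)/2$ give $\mathbb EG\le\frac32\alpha+2\mu^2L$. Hence
$$\mathbb E\|z\|_B\le\eta+\frac{2\ell}\theta+\theta\alpha+\theta Q(\alpha+\mu^2L). \tag{6}$$

Since $g-\mathbb E[g\mid y]=\mathbb E[\psi(v)\mid y]-\psi(v)$, we can write
$$g=z+\big(\mathbb E[\psi(v)\mid y]-\psi(v)\big)+\lambda\,\mathbb E[v\mid y]+\mathbb E[(\mathrm{Id}-D)g\mid y].$$
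We bound the expected seminorm of each term, removing the conditional expectations by Jensen's inequality. The first term is covered by (6). The second contributes at most $2\mathbb E\|\psi(v)\|_\infty$. By Lemma 2 and (T5), the third contributes at most $\lambda\mathbb E\|v\|_B\le\sqrt\lambda\,\mathbb E\|g\|_B$.

For the fourth term, let $A=\mathrm{Id}-D$, which is diagonal with entries in $[0,1]$. If $u$ attains $\|g\|_{BA}$, then the candidate $Au$ shows that $\|Ag\|_B\le\|g\|_{BA}$. ∎

### C. Proofs of Theorems

#### 1) Proof of Theorem 2

Fix $M$, $R$ and $\mu$. For $a>0$, let $F(a)$ be the supremum of $\mathbb E\|g\|_B$ over matrices with entries of modulus at most $\mu$, squared column norms at most $R$, and squared row norms at most $a$. It is finite, because $\|g\|_B\le\|g\|_\infty$. Write $\beta(a)=a\log(R/a^2)$. In Steps 1 and 2, we assume that $a\le1/10$ and $\beta(a)\le10^{-8}$, and we use the lemmas with $a$ in place of $\alpha$.

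*Step 1: the case $a^3\le\mu^2L$.* Apply Lemma 3 with
$$\psi(x)=x,\quad Q=\lambda=0,\quad w=\mu^2L/R,\quad\eta=\sqrt{\mu L},\quad\theta=\sqrt{2\ell/a}.$$
Note that $w\le1/L<1$. Here $D=\mathrm{Id}$, so the last term in Lemma 3 vanishes. Lemma 2 gives $V=12\mu$, and hence $\mathbb E\|v\|_\infty\le\sqrt{24\mu L}$. Also, $a\ell\le a\log(R/a^3)\le\frac32\beta(a)$. It follows that
$$F(a)\le11\sqrt{\mu L}+4\sqrt{\beta(a)}. \tag{7}$$

*Step 2: the case $a^3>\mu^2L$.* Put $\kappa=\beta(a)^{1/3}$, so that $a\le\kappa^3$ and $\kappa<1/400$. Apply Lemma 3 with
$$\psi(x)=\kappa\tanh(x/\kappa),\quad Q=1/\kappa,\quad\lambda=\kappa^2,\quad w=a^2/R,\quad\eta=\kappa,\quad\theta=\ell/\kappa .$$
Now $a\ell=\kappa^3$. The first five terms on the right side of Lemma 3 are at most $2\kappa$, $\kappa$, $2\kappa$, $\kappa^2$ and $2\kappa$, respectively. Thus, with $B'=B(\mathrm{Id}-D)$,
$$(1-\kappa)\,\mathbb E\|g\|_B\le8\kappa+\mathbb E\|g\|_{B'}. \tag{8}$$

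The matrix $B'$ is independent of $g$, and it obeys all the bounds imposed on $B$. Let $a'$ be its largest squared row norm. We have
$$1-\psi'(x)=\tanh^2(x/\kappa)\le|x|/\kappa .$$
Lemma 2 gives $V\le12a^2/\kappa^2$. Applying Lemma 1 conditionally on $\tau$, with $\Gamma=\kappa^{-2}$, and then averaging, we obtain
$$\mathbb Ea'\le\frac1{\kappa^2}\Big(2aV+\frac{4\mu^2L}{\kappa^2}\Big)\le\frac{28a^3}{\kappa^4}\le28\kappa^2a .$$
By Markov's inequality, $P(a'>a/8)\le224\kappa^2\le\kappa$. Hence $\mathbb E\|g\|_{B'}\le F(a/8)+\kappa F(a)$. Substituting this in (8) and taking the supremum over $B$ gives
$$(1-2\kappa)\big(F(a)+4\big)\le F(a/8)+4. \tag{9}$$

*Step 3: iteration.* Let $a_n=8^{-n}\alpha$. Since $\log(R/\alpha^2)\ge\log64$,
$$\beta(a_n)\le(1+n)8^{-n}\beta\le4^{-n}\beta .$$
So every $a_n$ satisfies the standing assumptions, and $\sum_n\beta(a_n)^{1/3}\le3\beta^{1/3}$. Let $N\ge0$ be the first index with $a_N^3\le\mu^2L$. Apply (9) for $n<N$, and (7) at $a_N$. Using $\prod_n(1-x_n)\ge1-\sum_nx_n$ for $x_n\in[0,1]$, we get
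$$(1-6\beta^{1/3})\big(F(\alpha)+4\big)\le4+11\sqrt{\mu L}+4\sqrt\beta .$$
Since $\beta\le10^{-8}$, this yields $F(\alpha)\le25\beta^{1/3}+12\sqrt{\mu L}$. ∎

#### 2) Proof of Theorem 1

In this proof, $o(1)$ denotes a quantity bounded by a function of $c$ alone that tends to zero with $c$. Put
$$H=\Phi^T\Phi-\mathrm{Id},\qquad p=t/M,\qquad R=M/m_\Phi\in[1,M].$$
The hypotheses give $pR\log(e/p)\le c$ and $\mu\le\mu L\le2c$. We first work with the Bernoulli set $S=\{i:\delta_i=1\}$ and the matrix $B=H\operatorname{diag}(\delta)$.

*Step 1: applying Theorem 2.* The entries of $B$ have modulus at most $\mu$, and its squared column norms are at most $R$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\mu^{-2}\sum_i\delta_iH_{ji}^2\Big)\le\exp(2pR/\mu^2).$$
So all squared row norms are at most $\alpha=2pR+\mu=o(1)$, except with probability at most $Me^{-1/\mu}\le e^{-1/(2\mu)}=o(1)$. Moreover,
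$$\alpha\log(R/\alpha^2)\le4pR\log(1/p)+\mu\log(M/\mu^2)=o(1).$$
When the row bound holds, we use Theorem 2 and (T5). Otherwise, we use $\|\varepsilon\|_B\le1$. Averaging over $\delta$ and $\varepsilon$ gives $\mathbb E\|\varepsilon\|_B=o(1)$.

*Step 2: the expected mass on $S$.* Define
$$T=\{h:\|h\|_1+100\sqrt t\,\|\Phi h\|_2\le1\},\qquad Z(S)=\sup_{h\in T}\sum_{i\in S}\min(|h_i|,2\mu).$$
Let $u$ attain $\|\varepsilon\|_B$, and put $z=\operatorname{diag}(\delta)(\varepsilon-u)$. Then
$$\|u\|_\infty+\|Hz\|_\infty=\|\varepsilon\|_B\le1,$$
and so $\|z\|_\infty\le2$. Hence $\|\Phi z\|_2^2=\|z\|_2^2+\langle z,Hz\rangle\le6|S|$. For $h\in T$,
$$\sum_i\delta_i\varepsilon_ih_i=\sum_i\delta_iu_ih_i-\langle Hz,h\rangle+\langle\Phi z,\Phi h\rangle\le\|\varepsilon\|_B+\frac{\sqrt{6|S|}}{100\sqrt t}.$$
By (T2) and $\mathbb E|S|=t$, for small enough $c$,
$$\mathbb EZ(S)\le p+o(1)+\frac{2\sqrt6}{100}\le\frac1{16}.$$

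*Step 3: concentration.* Apply (T3) to $Z(S)/(2\mu)$ with $x=1/(32\mu)$. This gives
$$P\big(Z(S)>1/8\big)\le e^{-3/(256\mu)}\le e^{-1/(100\mu)}.$$
The function $Z$ is increasing under inclusion, and $S$ is uniform given its size. By (T4), a uniform $t$-element set $I$ has $Z(I)>1/8$ with probability at most $2e^{-1/(100\mu)}$. This is at most $2M^{-10}$ if $c\le10^{-3}$.

*Step 4: removing the truncation.* Suppose that $Z(I)\le1/8$. Scale $h\ne0$ so that $\|h\|_1+100\sqrt t\,\|\Phi h\|_2=1$. The set $J=\{i\in I:|h_i|>2\mu\}$ has at most $1/(2\mu)$ elements. By Gershgorin's theorem, $\|\Phi_J\|_2^2\le3/2$.

Since $|(Hh)_i|\le\mu$, every $i\in J$ satisfies $|h_i|\le2|\langle\phi_i,\Phi h\rangle|$. As $|J|\le t$, the Cauchy–Schwarz inequality gives $\|h_J\|_1\le\sqrt{6t}\,\|\Phi h\|_2$. Therefore,
$$\|h_I\|_1\le\tfrac18+\sqrt{6t}\,\|\Phi h\|_2\le\tfrac18\|h\|_1+15\sqrt t\,\|\Phi h\|_2,$$
which is (1). ∎

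#### 3) Proof of Theorem 4

Call $I$ good if the assumed inequality holds for it. The decoder is exact on vectors supported on a good set, so $t\le\operatorname{rank}\Phi$.

A uniform $t$-element set meets a fixed one in at least $t/2$ points with probability at most $2^t(t/M)^{t/2}$. A greedy choice therefore gives $N\ge\frac12(M/4t)^{t/2}$ good sets whose pairwise intersections have fewer than $t/2$ points.

Let $I\ne J$ be two of these sets, and suppose that $\Phi(\mathbf 1_I+h)=\Phi\mathbf 1_J$. On this measurement, the decoder returns $\mathbf 1_J$. Hence
$$t-\|h\|_1\le\|\mathbf 1_J-\mathbf 1_I-h\|_1\le K\|h\|_1 .$$
Equip the range of $\Phi$ with the norm $y\mapsto\min\{\|x\|_1:\Phi x=y\}$. The $N$ points $\Phi\mathbf 1_I$ lie in the ball of radius $t$ and are $t/(K+1)$-separated. Comparing volumes gives $N\le(2K+3)^{\operatorname{rank}\Phi}$. Thus
$$t\log(M/4t)\le2\log(2K+3)\operatorname{rank}\Phi+2\log2 .$$
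Add $t\log(4e)$ to both sides. The result follows from $1\le t\le\operatorname{rank}\Phi$ and $\log(16e)<4$. ∎

#### 4) Proof of Theorem 5

Let $X$ be an additive subgroup of $\mathbb F_q$ of order $s$. Index rows by $(x,y)\in X\times\mathbb F_q$ and columns by $(a,b)\in\mathbb F_q^2$. Put a one where $y=ax+b$. This is an $(s,q,1)$-binary matrix of size $sq\times q^2$. Repeat every row $r$ times, and take the block diagonal sum of $n$ copies. The result has the stated parameters and at most $m/r$ distinct rows, so its rank is at most $m/r$.

If $z$ has more than $m/r$ nonzero entries, its support carries a null vector $h\ne0$. The function $\gamma\mapsto\|z+\gamma h\|_1$ is affine near zero, so $z$ is not a unique minimizer. This proves part 1. Part 2 follows from (2) and Theorem 4 with $K=8/3$.

For part 3, fix one diagonal block, a pair of slopes $\{a,a+1\}$, and a coset $Y$ of $X$. Consider the column sets
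$$P=\{a\}\times Y,\qquad P'=\{a+1\}\times Y .$$
At each abscissa $x\in X$, both families of lines cover $ax+Y$ exactly once, because $x+Y=Y$. Thus $h=\mathbf 1_P-\mathbf 1_{P'}$ is a null vector. The sets $P\cup P'$ partition the columns into $M/(2s)$ groups, and we fix one half $P$ in each group. If a signal $z$ is positive on all of some $P$, then $\|z-\gamma h\|_1\le\|z\|_1$ for small $\gamma>0$. So BP does not recover $z$.

Order the columns uniformly at random, and give them independent uniform signs. Let the support be the first $t$ columns. Let $S$ be the first $N$ columns, where $N$ is an independent Binomial$(M,t/2M)$ variable. By the Chernoff bound, $S$ lies in the support except with probability at most $(e/4)^{t/2}\le e^{-t/6}$.

The set $S$ contains each column independently with probability $t/2M$. So each $P$ lies in $S$ with all signs positive with probability $(t/4M)^s$, independently across groups. The probability that no group has this property is at most $\exp(-\frac M{2s}(t/4M)^s)$, which proves part 3. ∎

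#### 5) Proof of Theorem 6

Start with DeVore's matrix [12], whose columns are the indicators in $\mathbb F_q^2$ of the graphs of polynomials of degree at most four. It is a $(q,q^4,4)$-binary matrix of size $q^2\times q^5$. Let $\Psi$ be obtained by repeating each row $q^{\nu-2}$ times. Then $k=q^{\nu-1}$, the coherence is at most $4/q$, and the rank is at most $q^2=m^{2/\nu}$. Part 1 follows as in the proof of Theorem 5.

Since $k$ is a power of two, a Hadamard matrix of order $k$ exists. Each block of the embedded matrix $\Phi$ is an orthonormal basis of the coordinate subspace given by one column of $\Psi$. Every coordinate lies in $q^4$ of these subspaces. Hence $\Phi\Phi^T=q^4\,\mathrm{Id}$, so $\Phi$ is a UNTF and $m_\Phi=m$.

Columns in different blocks have inner product of modulus at most $4/q$, and there are $q^{\nu+4}\le m^3$ columns. For large $q$, Theorem 1 therefore applies with $\mu=4/q$ to every $t\le cm/(4\log m)$. This proves part 2. ∎

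## References

[1] P. Sasmal and C. R. Murthy, "Incoherence is sufficient for statistical RIP of unit norm tight frames: Constructions and properties," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[2] A. Amini, V. Montazerhodjat, and F. Marvasti, "Matrices with small coherence using p-ary block codes," *IEEE Trans. Signal Process.*, vol. 60, no. 1, pp. 172–181, 2012.

[3] X.-J. Liu and S.-T. Xia, "Reconstruction guarantee analysis of binary measurement matrices based on girth," arXiv:1301.4926.

[4] M. Lotfi and M. Vidyasagar, "Compressed sensing using binary matrices of nearly optimal dimensions," arXiv:1808.03001.

[5] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, no. 1, pp. 1–24, 2008.

[6] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, pp. 2145–2177, 2009.

[7] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, pp. 4440–4450, 2015.

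[8] A. G. Dimakis, R. Smarandache, and P. O. Vontobel, "LDPC codes for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3093–3114, 2012.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[11] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2010, pp. 1190–1197.

[12] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, pp. 918–925, 2007.

[13] I. M. Johnstone and B. W. Silverman, "Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences," *Ann. Statist.*, vol. 32, no. 4, pp. 1594–1649, 2004.

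[14] V. Ročková and E. I. George, "The spike-and-slab LASSO," *J. Amer. Statist. Assoc.*, vol. 113, no. 521, pp. 431–444, 2018.

[15] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.

[17] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, no. 1, pp. 13–18, 1980.
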